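# Separation rates for merging factor levels after the Group Lasso in high-dimensional random designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLAMER algorithm selects partitions of factor levels by clustering Group Lasso estimates. Let $\rho$ be the smallest nonzero difference between level effects, measured in standard errors of a level mean. For balanced orthogonal designs GLAMER is consistent when $\rho^2$ is of order $\log p$, which is optimal. We show that this rate does not extend to $p\gg n$. We consider the Gaussian linear model with $r$ independent random balanced factors on $L\to\infty$ levels, where $n\ge L^7$ and $n\log^2n\le r\le L^A$ for a fixed $A$. With dummy coding and the best nonrandom diagonal weights, the required order of $\rho^2$ is exactly $L^2$; for single linkage this is proved for nonrandom penalty parameters. With the standardized penalty and one threshold for all factors, it is exactly $L^{2/3}(\log L)^{1/3}$, even under oracle tuning. If $n\ge L^{20}$, no nonrandom weight matrices and penalty parameter succeed below $\sqrt L$, and factor-specific thresholds attain $\sqrt{L\log L}$. The optimal order on these designs is still $\log p$.

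## 1 Introduction

A sparse model for categorical data deletes irrelevant factors and merges levels with equal effects. Nowakowski, Pokarowski and Rejchel [11] proposed GLAMER for this task. It computes a weighted Group Lasso [17] and clusters the estimates within each factor. They proved consistency under a condition involving a cone invertibility factor. For a balanced orthogonal design the condition reads $\rho^2\gtrsim\log p$, matching their lower bound for all selectors. They suggested that their weights are nearly optimal for almost orthogonal designs, and left the general choice of weights open. The same analysis underlies the later PDMR algorithm [12].

Cluster recovery has also been studied for nonconvex fusion penalties [14] and for discrete optimization [2]. For the Group Lasso, the error bounds of [6, 10] grow with the group size. Kolar, Lafferty and Wasserman [9] showed in the normal means model that a squared group norm of order $\sqrt L$, up to logarithms, suffices for selecting groups of size $L$. It is also known that the fit depends on the reference level unless groups are standardized [4, 13]. To our knowledge, no earlier result determines the separation needed to merge levels after the Group Lasso. A lower bound must cover very small penalties, which give the optimal rate for orthogonal designs but nearly interpolate the data when $p\gg n$.

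Our contributions, all for the model of Section 2, are as follows.

1. For GLAMER as defined in [11], the best diagonal weights require $\rho^2\asymp L^2$. For complete linkage the lower bound holds simultaneously for all penalty parameters $\lambda$. For single linkage it holds for every nonrandom $\lambda$.

2. For the standardized penalty with a common threshold, the rate is $L^{2/3}(\log L)^{1/3}$. The lower bound holds simultaneously for all $\lambda$ and all thresholds.

3. If $n\ge L^{20}$, then $\rho^2\gtrsim\sqrt L$ is necessary for arbitrary nonrandom weight matrices and $\lambda$, even with factor-specific thresholds. This is sharp up to $\sqrt{\log L}$.

The reason is that many irrelevant factors shrink a relevant one however small $\lambda$ is. An analogous effect is known for ridge regression [8]. We leave one factor out, as in [5], and condition on the response, so that the signal becomes a small tilt of a random allocation.

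In the rest of the paper we describe the model and the algorithm, and then prove the sufficient and the necessary conditions.

## 2 Models and the algorithm

There are $n=mL$ observations and $r$ factors with levels $0,\dots,L-1$. The factors are independent. Each is uniform among the allocations with exactly $m$ observations per level. Let $X_k$ contain the dummy variables of levels $1,\dots,L-1$ of factor $k$, and let

$$y=\mu\mathbf 1+\sum_{k=1}^rX_k\mathring\beta_k+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

with $\varepsilon$ independent of the design. There are $p=1+r(L-1)$ parameters. For a fixed $A$ we assume

$$L\to\infty,\qquad n\ge L^7,\qquad n\log^2n\le r\le L^A. \tag{1}$$

Thus $p\gg n$ and $\log p\asymp\log L$. With high probability, distinct dummy columns have inner products $o(m)$, so the design is almost orthogonal in the sense of [11].

Put $\mathring\beta_{0,k}=0$. The class $\mathcal F(\rho)$ consists of coefficient vectors with at most $\sqrt L$ active factors, in which unequal effects of levels of one factor differ by at least $\rho\sigma/\sqrt m$.

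### 2.1 Notations

We take $\sigma=1$. Probabilities refer to both the design and the noise, and "whp" means with probability tending to one. Constants $c,C$ depend only on $A$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell_q$ norm, and $\eta=\sqrt{\log L/L}$.

Let $H=\{v\in\mathbb R^L:\sum_jv_j=0\}$. Let $U_k$ be the $n\times L$ matrix whose column $j$ is the centred indicator of level $j$, divided by $\sqrt m$. It is an isometry on $H$. Let $\theta_k\in H$ be the centred version of $\sqrt m(0,\beta_k)$.

The intercept is not penalized, so we centre the response. From now on $y=\sum_kU_k\mathring\theta_k+\varepsilon$, with $\varepsilon$ standard Gaussian on $\mathbf 1^\perp$. Then $\xi_k=U_k^T\varepsilon$ is standard Gaussian on $H$. A *spike at level $j$* is the vector $\rho(\mathbf e_j-\mathbf 1/L)$.

### 2.2 The algorithm

For nonrandom invertible matrices $W_k$ and $\lambda>0$, the first step minimizes

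$$\tfrac12\Big\|y-\sum_kU_k\theta_k\Big\|^2+\lambda\sum_k\|W_k\beta_k\|.$$

Our results apply to every minimizer $\hat\theta$. We have $\|W_k\beta_k\|^2=\theta_k^TD_k^{-1}\theta_k$ for a positive definite operator $D_k$ on $H$. The dual norm is $\|v\|_{D_k}=(v^TD_kv)^{1/2}$. There are two main cases.

* *Diagonal weights* $w_{j,k}$, as in [11], give $\|v\|_{D_k}^2=\sum_{j\ge1}d_jv_j^2$ with $d_j=m/w_{j,k}^2$. The default weights of [11] give $d_j=1$.
* The *standardized penalty* [13, 17] is $\|U_k\theta_k\|$, so $D_k=I$. Up to scale, it is the only choice invariant under relabelling of levels and factors.

The second step clusters the $L$ coordinates of each $\hat\theta_k$, including the reference level, and performs all merges of height at most $\tau\ge0$. Algorithm 1 of [11] corresponds to single linkage. Its implementation, and PDMR, use complete linkage. We ignore the final refit, since it uses the partition already chosen.

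**Lemma 1.** *Suppose that clustering $b\in\mathbb R^L$ gives two clusters, one of which is $\{j_0\}$. Then the numbers $a_j=b_j-b_{j_0}$, $j\ne j_0$, are nonzero and have one sign. For complete linkage, $|a|_\infty\le4\min|a_j|$. For single linkage, $|a|_\infty\le L\min|a_j|$ and $|a|_1\ge\frac12\sqrt{L-1}\,|a|_\infty$.*

*Proof.* Coincident points are merged first, and afterwards only neighbouring intervals are merged. So we may assume that $b_{j_0}=0$ and $\min a_j=1$. Put $t=|a|_\infty$.

For single linkage, consecutive $a_j$ differ by less than 1. Hence $t\le L$, and at least $t/2$ of them are at least $t/2$. Thus $|a|_1/t\ge\max\{(L-1)/t,\ t/4\}$.

For complete linkage, let $1=t_1<\dots<t_N=t$ be the right ends of the successive clusters containing the point 1. The merge creating $t_{i+1}$ has height $t_{i+1}-1$. It was preferred to a merge with the point 0, so $t_{i+1}\le t_i+1$. If $N\ge3$, the merge creating $t_{N-1}$ was also preferred to merging two clusters in $(t_{N-2},t_N]$, an interval of length at most 2. Hence $t_{N-1}\le3$ and $t\le4$. ∎

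## 3 Sufficient and necessary conditions for selection consistency

We begin with tools for a single factor $k$. We drop its index and write $b=\hat\theta_k$ and $\|b\|_*=(b^TD^{-1}b)^{1/2}$. Let

$$K=\{u\perp\mathbf 1:\ \|U_l^Tu\|_{D_l}\le1\text{ for all }l\ne k\},$$

and let $R_\lambda(x)$ be the projection of $x$ onto $\lambda K$. By duality, $R_\lambda(x)$ is the residual of the Group Lasso applied to $x$ without factor $k$. The residual of the full fit is therefore $R_\lambda(y-Ub)$.

Put $v=U^TR_\lambda(y-Ub)$. The KKT conditions give $\|v\|_D\le\lambda$, and $v=\lambda D^{-1}b/\|b\|_*$ if $b\ne0$. Projections are monotone, so

$$\langle U^TR_\lambda(y-Ub')-v,\ b-b'\rangle\ge0\qquad\text{for all }b'\in H. \tag{2}$$

Put $u_\lambda=R_\lambda(y)/\lambda$ and $g=U^Tu_\lambda$. Taking $b'=0$ shows that $b\ne0$ implies

$$\langle g,b\rangle\ge\|b\|_*,\qquad \|g-v/\lambda\|_D^2\le\|g\|_D^2-1. \tag{3}$$

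Call a set *thin of size $\varrho$* if its elements have norm at most $\varrho$ and, for every $t\in(0,1]$, it has a $t\varrho$-net of at most $Ct^{-2}$ points.

**Lemma 2.** *(i) Each of the curves $\psi_\lambda=R_\lambda(x)/\lambda$ and $\psi_\lambda=x-R_\lambda(x)$ satisfies*

$$\|\psi_\lambda-\psi_{\lambda'}\|^2\le\|\psi_\lambda\|^2-\|\psi_{\lambda'}\|^2\qquad\text{for }\lambda<\lambda'.$$

*In particular, a part of the curve on which $\|\psi_\lambda\|^2$ varies by at most $\varrho^2$ has $t\varrho$-nets of $Ct^{-2}$ points.*

*(ii) Let $Z$ be a random seminorm on $\mathbb R^N$ with $\mathbb EZ(h)^2\le\|h\|^2$ for all $h$. If $F$ is thin of size $\varrho$, then $\mathbb E\sup_FZ\le C\varrho\log(2N)$.*

*Proof.* (i) Write $\psi=\psi_\lambda$ and $\psi'=\psi_{\lambda'}$. It suffices to show $\langle\psi',\psi-\psi'\rangle\ge0$. For the first curve,

$$\langle x-\lambda\psi,\psi-\psi'\rangle\ge0\ge\langle x-\lambda'\psi',\psi-\psi'\rangle.$$

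Subtracting gives $(\lambda'-\lambda)\langle\psi',\psi-\psi'\rangle\ge\lambda\|\psi-\psi'\|^2$. For the second curve, use the projection inequality at $\lambda'$ and $R_\lambda(x)\in\lambda'K$.

(ii) Chain through the nets with $t=2^{-i}$, $0\le i\le\lceil\log_2N\rceil$. Stage $i$ has at most $C4^i$ links of length at most $C2^{-i}\varrho$, so its expected maximum is at most $C\varrho$. For the remainder, use $\sup_{\|h\|\le1}Z(h)^2\le\sum_iZ(\mathbf e_i)^2$. ∎

**Lemma 3.** *Number the factors so that $\operatorname{tr}D_1\ge\dots\ge\operatorname{tr}D_r$.*

*(i) If $k>r/2$, then whp $\sup_K\|u\|^2\le(1+o(1))n/\operatorname{tr}D$. For the standardized penalty and any $k$, whp $\sup_K\|u\|^2\le(1+\eta)n/L$.*

*(ii) For every nonrandom $\lambda$ there is $k>r/2$ such that, with probability at least $1-2n/r$, the full Group Lasso applied to the response $\varepsilon$ has residual $R_\lambda(\varepsilon)$.*

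*Proof.* (i) We use the matrix Chernoff bound [15]: for independent $0\preceq Q_l\preceq\kappa I$ in dimension at most $n$, with $\sum\mathbb EQ_l=\mu_0I$,

$$P\Big(\lambda_{\min}\Big(\sum Q_l\Big)\le(1-t)\mu_0\Big)\le ne^{-t^2\mu_0/(2\kappa)}.$$

Take $Q_l=U_lD_lU_l^T/\operatorname{tr}D_l$ for $l\le r/2$. Permutation invariance gives $\mathbb EQ_l=I/(n-1)$ on $\mathbf 1^\perp$. Also $u^TQ_lu\le1/\operatorname{tr}D$ for $u\in K$. In general take $\kappa=1$ and $t=(\log n)^{-1/4}$. For the standardized penalty take $\kappa=1/(L-1)$ and $t=\eta/3$.

(ii) By Carathéodory's theorem, the fit $\sum_lU_l\hat\theta_l$ is a nonnegative combination of fewer than $n$ of its terms. By the KKT conditions this combination defines another minimizer. Deleting a factor absent from it leaves the residual unchanged. Now average over $k>r/2$. ∎

We generate factor $k$ in two stages. First split the observations at random into $m$ blocks of size $L$. Then allocate the levels within each block $B$ by an independent uniform permutation $\pi_B$. We always condition on the blocks.

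Let $\Pi$ subtract block means, and let $h_B\in H$ be the restriction of $\Pi h$ to $B$. Then $U^Th=m^{-1/2}\sum_B\pi_Bh_B$. For uniform $\pi$ and $h,h'\in H$,

$$\mathbb E\,\pi h=0,\qquad \mathbb E\,(\pi h)(\pi h')^T=\frac{\langle h,h'\rangle}{L-1}I_H. \tag{4}$$

Call $x$ *regular* if

$$\max_B\|x_B\|^2\le4L,\qquad \|x-\Pi x\|^2\le2m,\qquad \big|\|x\|^2-n\big|\le\eta n.$$

By $\chi^2$ tail bounds, whp all vectors $\varepsilon+U\omega$ with $\|\omega\|\le L$ are regular. For a given $x$, put

$$\gamma(h)=\frac{\langle\Pi x,h\rangle}{(L-1)m}.$$

**Lemma 4.** *Let $x$ be regular and $\omega\in H$, $\|\omega\|\le L$. Let $\pi_B$ have density proportional to $\exp(\langle\omega,\pi x_B\rangle/\sqrt m)$ with respect to the uniform law. This density is at most 2, its total variation distance from the uniform law is at most $C\|\omega\|/\sqrt m$, and*

$$\mathbb E\,\pi_Bh_B=\frac{\langle x_B,h_B\rangle}{(L-1)\sqrt m}\,\omega+O\big(\|h_B\|\|\omega\|^2/m\big). \tag{5}$$

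*If $x=\varepsilon+U\omega$ with nonrandom $\omega$, then given a regular $x$ the $\pi_B$ are independent with these laws, and*

$$\mathbb E[U^Th\mid x]=\gamma(h)\omega+O\big(\|h\|\|\omega\|^2/m\big). \tag{6}$$

*Proof.* The exponent $Y$ is uniformly $o(1)$. Under the uniform law, (4) gives $\mathbb E_0Y=0$ and $\mathbb E_0Y^2\le C\|\omega\|^2/m$. The density is therefore $1+Y+O(Y^2+\mathbb E_0Y^2)$, and (4) yields (5). The conditional law follows from Bayes' formula, because $\|U\omega\|$ does not depend on the permutations. Summing (5), with $\sum_B\|h_B\|\le\sqrt m\|h\|$, gives (6). ∎

**Lemma 5.** *Let $y=U\theta+\varepsilon$ with nonrandom $\|\theta\|\le L$. The law of $y$ is within total variation distance $o(1)$ of the law of $\varepsilon$, uniformly in $\theta$. Moreover, there is a copy $U'$ of $U$, independent of $y$ and of the other factors, such that*

$$\operatorname{err}(h)=U^Th-U'^Th-\gamma(h)\theta$$

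*satisfies, for regular $x=y$,*

$$\mathbb E\big[\|\operatorname{err}(h)\|^2\mid y\big]\le C\Big(\frac{\|\theta\|}{\sqrt m}+\frac{\|\theta\|^4}m\Big)\frac{\|h\|^2}m. \tag{7}$$

*Proof.* The second moment of the likelihood ratio of $y$ is $(\mathbb Ee^{\langle\theta,\pi\theta\rangle/m})^m$. By Hoeffding's lemma it is at most $e^{\|\theta\|^4/(2m)}\to1$.

Given $y$, couple each $\pi_B$ maximally with a uniform $\pi_B'$, independently over blocks. The variance of $(U-U')^Th$ is at most $4m^{-1}\sum_B\|h_B\|^2P(\pi_B\ne\pi_B'\mid y)$. Its mean is given by (6). Lemma 4 now gives (7). ∎

### 3.1 Sufficient conditions

**Proposition 1.** *Assume (1) and take $\lambda=\sqrt L+C\sqrt{\log L}$. With either linkage, the true model is selected whp, uniformly over $\mathcal F(\rho)$, in each of the following cases. The constant $C'$ is sufficiently large and the cutting heights are specified in the proof.*

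*(a) Default diagonal weights, a common height, and $\rho\ge C'L$.*

*(b) The standardized penalty, a common height, and $\rho^2\ge C'L^{2/3}(\log L)^{1/3}$.*

*(c) The standardized penalty, factor-specific heights, and $\rho^2\ge C'\sqrt{L\log L}$.*

*(d) The standardized penalty and $\rho^2\ge C'\log L$, if one clusters the corrected estimates $\hat\theta_k+U_k^T(y-\sum_lU_l\hat\theta_l)$.*

*Proof.* Let $S$ be the set of active factors. Whp, for all $l$ and all $k\in S$,

$$\big|\|\xi_l\|-\sqrt L\big|+|\xi_l|_\infty\le C\sqrt{\log L},\qquad |\langle\xi_k,\mathring\theta_k\rangle|\le C\sqrt{\log L}\,\|\mathring\theta_k\|.$$

The entries of $U_k^TU_l$, $k\ne l$, are centred hypergeometric counts divided by $m$. By Hoeffding's inequality, whp all these matrices have operator norm at most $CL\sqrt{\log L/m}\le CL^{-2}\sqrt{\log L}$.

Following [16], solve the problem restricted to $S$, and let $v_l$ be $U_l^T$ times its residual. Then

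$$\hat\theta_l+v_l=z_l:=\mathring\theta_l+\xi_l+\zeta_l,\qquad \|\zeta_l\|\le CL^{-3/2}\sqrt{\log L}\,\max_{k\in S}\|\hat\theta_k-\mathring\theta_k\|.$$

For both penalties, $\|v\|_D\le\|v\|\le\sqrt L\|v\|_D$ on $H$. Hence $\|v_k\|\le CL$ for $k\in S$. It follows that $\|\hat\theta_k-\mathring\theta_k\|\le CL$ on $S$, and that $\|\zeta_l\|\le1$ for all $l$.

For $l\notin S$ we get $\|v_l\|_D\le\|\xi_l\|+1<\lambda$. The restricted problem is strictly convex, so its solution is the unique solution of the full problem.

Both linkages succeed if the true clusters have diameter at most $\tau$ and are more than $\tau$ apart. This proves (a), with $\tau$ a multiple of $L$. Since $|z_l-\mathring\theta_l|_\infty\le\tau_0/2$ for $\tau_0=C\sqrt{\log L}$, it also proves (d), with height $\tau_0$.

For the standardized penalty, $\hat\theta_k=\phi_kz_k$, where

$$\phi_k=(1-\lambda/\|z_k\|)_+=\frac{\|\hat\theta_k\|}{\|\hat\theta_k\|+\lambda}.$$

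If $\rho^2\ge C'\sqrt{L\log L}$ and $k\in S$, then $\|\mathring\theta_k\|^2\ge\rho^2/2$ and $\|z_k\|^2\ge\lambda^2+\rho^2/4$. Hence $\phi_k\ge c\min(1,\rho^2/L)$. The true clusters have diameter at most $\phi_k\tau_0$ and are at least $\phi_k\rho/2$ apart. The heights $\phi_k\tau_0$ give (c), and the common height $\tau_0$ gives (b). ∎

Part (d) is the usual debiasing step [18]. It matches the order $\log p$ of the necessary condition in [11, Proposition 4], so the larger rates below are due to the algorithm. In (b), a spike of the smallest admissible size is multiplied by $\phi_k\to0$. That rate therefore cannot be obtained by showing that the estimation error is smaller than the separation.

### 3.2 Necessary conditions for diagonal weights

**Proposition 2.** *Assume (1), let the weights be nonrandom and diagonal, and let $\rho=L/10$. Let the only active factor $k$ have the same effect $\rho/\sqrt m$ on all non-reference levels.*

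*(a) There is $k$ such that, whp, complete linkage misses its true partition for all $\lambda>0$ and all heights.*

*(b) For every nonrandom $\lambda$ there is $k$ such that, with probability at least $1/2-o(1)$, single linkage misses its true partition for all heights.*

*Proof.* For (a) take any $k>r/2$ in the numbering of Lemma 3. For (b) take $k$ from Lemma 3(ii). Rescale all weights and $\lambda$ so that $\operatorname{tr}D=1$, that is, $\sum_jd_j=L/(L-1)$.

Here $\theta=\rho(\mathbf 1/L-\mathbf e_0)$. Whp $\|u_\lambda\|^2\le(1+o(1))n$, and so $|\gamma(u_\lambda)|\le1+o(1)$, for all $\lambda$. Put $g'=U'^Tu_\lambda$. Condition on $y$ and the other factors. Lemma 2 and (7) give

$$\sup_\lambda\|g-g'-\gamma(u_\lambda)\theta\|=O_P(L^{-1/2}\log n)=o_P(1). \tag{8}$$

Put $a_j=b_j-b_0$ for $j\ge1$. Then $\|b\|_*^2=\sum a_j^2/d_j$, and the Cauchy–Schwarz inequality gives

$$|a|_1\le(1+o(1))\|b\|_*. \tag{9}$$

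(a) We first bound $\|g'\|$ uniformly in $\lambda$. We have

$$m\|U'^Tu\|^2=\|\Pi u\|^2+\Lambda(uu^T),$$

where $\Lambda$ is the linear functional on matrices determined by $\Lambda(hh'^T)=\sum_{B\ne B'}\langle\pi_B'h_B,\pi_{B'}'h_{B'}'\rangle$. Terms belonging to different unordered pairs of blocks are uncorrelated. So (4) gives $\mathbb E\Lambda(\Gamma)^2\le2\|\Gamma\|_F^2/(L-1)$.

The set $\{u_\lambda u_\lambda^T\}$ is thin of size $Cn$. By Lemma 2(ii),

$$\sup_\lambda\|g'\|^2\le(1+o(1))L+O_P(\sqrt L\log n)=(1+o_P(1))L.$$

Suppose that the partition is correct. By Lemma 1 the $a_j$ have one sign, and we can rescale their absolute values into $[1,4]$. Numbers in $[1,4]$ with mean $t$ have variance at most $(4-t)(t-1)\le\frac9{16}t^2$. Adding the reference coordinate, we get $\sqrt L\|b\|\le(\frac34+o(1))|a|_1$. Also $|\langle\theta,b\rangle|=|a|_1/10$. Now (3), (8) and (9) give

$$(1-o(1))|a|_1\le\langle g,b\rangle\le\big(\tfrac34+\tfrac1{10}+o_P(1)\big)|a|_1,$$

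uniformly in $\lambda$. This is impossible whp.

(b) By Lemma 1, success requires that all $a_j$ be positive or all be negative.

*The positive case.* Write $\|g_\pm\|_D^2=\sum_{j\ge1}d_j\max(\pm g_j,0)^2$. By (3), $\|g_+\|_D\ge1$. Then (8) gives $\|g'_+\|_D\ge0.9-o_P(1)$.

By Lemma 5, the law of $g'$ is within $o(1)$ of the law of $g$ under pure noise. The latter law is symmetric, and by Lemma 3(ii) it satisfies $\|g\|_D\le1$ whp. On that event, $\|g_+\|_D>0.8$ and $\|g_-\|_D>0.8$ exclude each other. So this case has probability at most $1/2+o(1)$.

*The negative case.* The KKT conditions give $v_j<0$ for $j\ge1$. By (9) and Lemma 1,

$$v_0=\sum_{j\ge1}|v_j|\ge\frac{\langle v,b\rangle}{|a|_\infty}=\frac{\lambda\|b\|_*}{|a|_\infty}\ge c\lambda\sqrt L.$$

Let $v^0$ be the value of $v$ for the response $\varepsilon$. The full residual is also a projection of the response, so $\langle v-v^0,\theta\rangle\ge0$. This means that $v_0^0\ge v_0$.

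By Lemma 3(ii), whp $v^0=U^TR_\lambda(\varepsilon)$. The vector $R_\lambda(\varepsilon)$ is independent of $U$, so (4) and Lemma 3(i) give $v_0^0=O_P(\lambda)$. This case has probability $o(1)$. ∎

Together with Proposition 1(a), this identifies the rate $\rho^2\asymp L^2$. The consistency theorem of [11] is not contradicted, since it is conditional on a design constant.

The example exploits the special role of the reference level. The next result shows that no other coding or weighting removes the polynomial loss.

### 3.3 Necessary conditions for arbitrary weights

**Proposition 3.** *Assume (1), $n\ge L^{20}$ and $\rho^2=o(\sqrt L)$. For any nonrandom invertible $W_1,\dots,W_r$ and nonrandom $\lambda$, there is a signal consisting of one spike in one factor such that, whp, both linkages miss the true partition of that factor for all heights.*

*Proof.* Take $k$ from Lemma 3(ii) and normalize $\operatorname{tr}D=1$. Let $\theta^J$ be the spike at a uniform random level $J$. It suffices to show that the probability of success, averaged over $J$, tends to zero.

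We compare $\theta^J$ with the dense signal $\theta^G\sim N(0,L^{-1/2}I_H)$, a device familiar from signal detection [1]. Under $\theta^G$, the likelihood ratio against pure noise has second moment $(1-1/L)^{-(L-1)/2}\le C$. So Lemma 3(ii) implies that $\|g\|_D\le1$ whp under $\theta^G$.

Put $t=L^{-4.1}$. For $\|\theta\|\le2L^{1/4}$ and $\|h\|^2\le2n$, the right side of (7) is $O(L^{-8.25})$. Thus, under either signal $\theta$, whp

$$\|g-g'-\gamma\theta\|\le t,\qquad g'=U'^Tu_\lambda,\quad\gamma=\gamma(u_\lambda).$$

By Lemma 5, up to total variation distance $o(1)$, the pair $(g',\gamma)$ is independent of the signal and has the same law in both experiments.

Let $(g',\gamma)$ have this law, independently of $J$ and $\theta^G$. Whp $\|g'\pm\gamma\theta^G\|_D\le1+t$ for both signs, that is,

$$\|g'\|_D^2+2|\gamma\langle Dg',\theta^G\rangle|+\gamma^2\|\theta^G\|_D^2\le(1+t)^2.$$

Given $g'$, the variable $\langle Dg',\theta^G\rangle$ is normal with variance $\|Dg'\|^2/\sqrt L$. The variable $\langle Dg',\theta^J\rangle$ has second moment $\rho^2\|Dg'\|^2/L$. Further, $\mathbb E\|\theta^J\|_D^2=\rho^2/L$, whereas

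$$P\big(\sqrt L\|\theta^G\|_D^2\le s\big)\le e\det(I+2D/s)^{-1/2}\le e(1+2/s)^{-1/2}.$$

Since $\rho^2=o(\sqrt L)$, whp $|\langle Dg',\theta^J\rangle|\le|\langle Dg',\theta^G\rangle|$ and $2\|\theta^J\|_D^2\le\|\theta^G\|_D^2$. Therefore, whp,

$$\|g'+\gamma\theta^J\|_D^2+\gamma^2\|\theta^J\|_D^2\le(1+t)^2. \tag{10}$$

This event does not involve $\theta^G$, so it also holds whp in the experiment with signal $\theta^J$.

In that experiment, success requires $b\ne0$, so $\|g\|_D\ge1$ by (3). Then (10) gives $\gamma^2\|\theta^J\|_D^2\le4t$ and $\|g\|_D\le1+2t$. By (3) again, $\|v/\lambda-g'\|_D\le5\sqrt t$. Hence

$$\|Dv/\lambda-Dg'\|\le5\sqrt t=5L^{-2.05}.$$

By (4), whp $\|g'\|\le\sqrt L\log L$, so $\|Dg'\|\ge\|g'\|_D^2/\|g'\|\ge c/(\sqrt L\log L)$. The coordinates of $Dv/\lambda\in H$ thus have range at least $c/(L\log L)$.

The vector $b$ is a positive multiple of $Dv$. By Lemma 1, success requires coordinate $J$ of $Dv/\lambda$ to be extreme, at distance at least $c/(L^2\log L)$ from all the others. This exceeds $10L^{-2.05}$ for large $L$. So $J$ must be the unique largest or the unique smallest coordinate of $Dg'$, which has probability at most $2/L+o(1)$. ∎

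### 3.4 Necessary conditions for the standardized penalty

With a common height, the rate lies strictly between the two previous ones. A strong factor is barely shrunk, and its noise forces $\tau\gtrsim\sqrt{\log L}$. A weak spike is shrunk from $\rho$ to order $\rho^3/L$. We now prove both claims uniformly in $\lambda$.

**Proposition 4.** *Assume (1) and use the standardized penalty. Let $\rho^3=c_0L\sqrt{\log L}$, where $c_0>0$ is a sufficiently small constant. There is a signal in $\mathcal F(\rho)$ with two active factors such that, whp, no $\lambda>0$ and no common height $\tau$ give the true model with either linkage.*

*Proof.* Let $\mathring\theta_1$ be the centred version of $(\rho\lfloor j/2\rfloor)_{j=0}^{L-1}$, so that its clusters are pairs, apart from at most one singleton. Let $\mathring\theta_2$ be a spike. We have $L\le\|\mathring\theta_1\|\le L^2$.

Choose $\lambda_0=(1+C\eta)\sqrt L$ so that whp $\max_l\|\xi_l\|\le\lambda_0$, and put $\alpha=\max(\lambda,\lambda_0)$.

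**Step 1: the residual is nearly parallel to the response.** Fix $k\in\{1,2\}$ and write $y=U\theta+w+\varepsilon$, where $w$ is the contribution of the other active factor. For $x=\varepsilon+U\omega$ define

$$h_\lambda=\frac\alpha\lambda R_\lambda(x+w)-x.$$

This curve depends only on $x$ and the other factors. Call $x$ *good* if it is regular, $\{h_\lambda\}$ is thin of size $C\sqrt{\eta n}$, and $\sup_\lambda|\gamma(h_\lambda)|\le C\eta$. We claim that whp $x$ is good for all $\|\omega\|\le L$.

For $\lambda\ge\lambda_0$ we have $\varepsilon\in\lambda K$, so $\|h_\lambda\|\le3L^2\le\eta\sqrt n$. For $\lambda\le\lambda_0$, Lemma 2(i) shows that $\|x+h_\lambda\|^2$ is monotone. It is at least $(1-C\eta)n$ by its value at $\lambda_0$, and at most $(1+C\eta)n$ by Lemma 3(i). Lemma 2(i), applied on the two ranges, gives thinness. Moreover,

$$2\langle x,h_\lambda\rangle=\|x+h_\lambda\|^2-\|x\|^2-\|h_\lambda\|^2=O(\eta n),$$

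and $|\langle x-\Pi x,h_\lambda\rangle|\le C\sqrt{m\eta n}\le C\eta n$. This proves the claim.

Put $f_\lambda(\omega)=U^Th_\lambda$ and $\bar v=\alpha v/\lambda$. Then $\|\bar v\|\le\alpha$, and $\bar v=\alpha b/\|b\|$ if $b\ne0$. With $b'=\theta-\omega$, inequality (2) becomes

$$\langle\xi+\omega+f_\lambda(\omega)-\bar v,\ b-\theta+\omega\rangle\ge0. \tag{11}$$

**Step 2: a comparison point for the weak factor.** Let $k=2$, $\delta=2\rho^2/L$ and $\omega=\theta-\delta\xi$. Put $z=U^Tx=\theta+(1-\delta)\xi$ and $f=f_\lambda(\omega)$. We show that whp

$$\sup_\lambda\|f\|\le L^{0.3},\qquad \sup_\lambda|\langle z,f\rangle|\le L^{0.6}. \tag{12}$$

Given $x$ and the other factors, the permutations have joint density proportional to

$$\exp\big(\langle\theta',z\rangle-\delta'\|z\|^2/2\big),\qquad \theta'=\frac\theta{(1-\delta)^2},\quad \delta'=\frac1{(1-\delta)^2}-1.$$

They are now dependent, and we use one-block conditioning as in Stein's method [3].

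By Markov's inequality, whp $x$ is good and $P(\|z\|>2\sqrt L\mid x)\le e^{-cL}$. Fix such an $x$. All variables below are bounded by a power of $n$, so this exceptional event contributes $o(1)$ to every expectation. The pointwise bounds below are stated on its complement.

Let $h\perp\Pi x$ and $\|h\|=1$. Put $V=\sum_B\pi_Bh_B$ and $T=\langle z,V\rangle$. We claim that

$$\mathbb E\|V\|^2+\mathbb ET^2\le C. \tag{13}$$

Let $z^B$ and $V^B$ be the sums $z$ and $V$ without the term of block $B$. Let $\mathbb E_B$ denote expectation given the other permutations. The conditional law of $\pi_B$ is that of Lemma 4, with tilt $\theta'-\delta'z^B$. This tilt has norm $O(\sqrt L)$ and is within $C\sqrt{L/m}$ of $\theta'-\delta'z$.

Put $\mu_B=\mathbb E_B\pi_Bh_B$. Since $\sum_B\langle x_B,h_B\rangle=0$, formula (5) gives

$$\|\mu_B\|\le\frac{C\|h_B\|}{\sqrt m},\qquad \Big\|\sum_B\mu_B\Big\|\le\frac{CL}{\sqrt m}.$$

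Let $q_B=\pi_Bh_B-\mu_B$. Then $V=\sum q_B+o(1)$, and

$$\mathbb E\Big\langle V,\sum_Bq_B\Big\rangle=\sum_B\mathbb E\langle\pi_Bh_B,q_B\rangle\le1.$$

Hence $\mathbb E\|V\|^2\le C$.

Next let $t_B=\langle z^B,q_B\rangle$. The bounds on $\mu_B$ and the identity $\sum_B\langle\pi_Bx_B,\pi_Bh_B\rangle=0$ give $T=\sum t_B+o(1)$. Since $\mathbb E_Bt_B=0$,

$$\mathbb E\,Tt_B=\mathbb E\,t_B\big(\langle z^B,\pi_Bh_B\rangle+m^{-1/2}\langle\pi_Bx_B,V^B\rangle\big).$$

The conditional density is at most 2. By (4), the conditional second moments of $t_B$ and of the first term in brackets are at most $C\|h_B\|^2$. That of the second term is at most $C\|V^B\|^2/m$. Summing over blocks gives $\mathbb E\,T\sum t_B\le C$, and (13) follows.

Finally, write $h_\lambda=\gamma_\lambda\Pi x+h_\lambda^\perp$ with $h_\lambda^\perp\perp\Pi x$. Goodness gives $\gamma_\lambda=O(\eta)$. The first part contributes $\gamma_\lambda z$ to $f$, and $O(\eta L)$ to $\langle z,f\rangle$. By (13) and Lemma 2(ii), the second part contributes $O_P(\sqrt{\eta L}\log n)$ to both suprema. This proves (12).

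**Step 3: the weak factor forces a small height.** Put $v'=z+f$. By (12), whp and uniformly in $\lambda$,

$$\|v'\|^2=L+\rho^2-2\delta L+o(\rho^2)=L-(3+o(1))\rho^2,\qquad |v'|_\infty\le2\rho.$$

Put $\kappa=\alpha^2-\|v'\|^2$ and $q=\theta+f$. Then $\|q\|^2\le2\rho^2\le\kappa$.

Suppose that $b\ne0$. If $\lambda>\lambda_0$, then (3) and the Lipschitz property of projections give $\alpha\le\|v'\|+\delta\|\xi\|$. Otherwise $\alpha=\lambda_0$. In both cases,

$$\kappa\le C\rho^2,\qquad \alpha\le2\sqrt L.$$

Let $d=\bar v-v'$ and $t=\delta/(1-\delta)$, so that $\delta\xi=t(v'-q)$. Inequality (11) says that $\langle d,b\rangle\le t\langle d,v'-q\rangle$. We also have $2\langle d,\bar v\rangle=\kappa+\|d\|^2$ and $2\langle d,v'\rangle=\kappa-\|d\|^2$. Therefore

$$\frac{\|b\|}\alpha(\kappa+\|d\|^2)\le t\big(\kappa-\|d\|^2+2\|d\|\|q\|\big)\le2t\kappa.$$

Thus $\|b\|/\alpha\le2t$ and $\|b\|\|d\|/\alpha\le t\sqrt\kappa$. Since $b=(\|b\|/\alpha)(v'+d)$,

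$$|b|_\infty\le t\big(2|v'|_\infty+\sqrt\kappa\big)\le C\rho^3/L.$$

All levels are merged if $\tau\ge2|b|_\infty$. So success requires

$$\alpha\le2\sqrt L\qquad\text{and}\qquad\tau\le Cc_0\sqrt{\log L}, \tag{14}$$

where $C$ does not depend on $c_0$.

**Step 4: a uniform bound for the strong factor.** Let $k=1$ and $M=\lceil L^{0.9}\rceil$. Let $\nu(f)$ be the sum of the $M$ largest $|f_j|$. Then $\|f\|/\sqrt2\le\nu(f)\le\sqrt M\|f\|$. We show that whp

$$\nu(f_\lambda(\omega))\le4L^{0.76}\qquad\text{for all }\lambda>0\text{ and }\|\omega\|\le L^{0.8}. \tag{15}$$

First fix $\omega$ with $\|\omega\|\le2L^{0.8}$, and condition on a good $x$ and on the other factors. By (6), the mean of $f_\lambda(\omega)$ has $\nu$-norm $O(L^{3/4}\sqrt{\log L})$.

Let $s\in\{-1,0,1\}^L$. A uniformly permuted vector is negatively associated [7]; in particular, the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of the expectations. Split $h_B$ by sign and apply the Cauchy–Schwarz inequality and Hoeffding's lemma. This shows that $\langle s,\pi h_B\rangle$ is subgaussian with parameter $C\|h_B\|$. After centring, the same holds under a density bounded by 2.

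The blocks are independent by Lemma 4. So the centred variable $\langle s,f_\lambda(\omega)\rangle$ is subgaussian with parameter $C\sqrt{\eta L}$. Take a union bound over $s$, over an $n^{-1}$-net of $\{h_\lambda\}$, and over a $(4L)^{-1}$-net of the vectors $\omega$. There are at most $e^{CL\log L}$ choices. Whp all deviations are at most $CL\sqrt{\eta\log L}$, so $\sup_\lambda\nu(f_\lambda(\omega))\le L^{0.76}$ on the net.

For a general $\omega$, choose $s$ with at most $M$ nonzero entries and $\langle s,f_\lambda(\omega)\rangle=\nu(f_\lambda(\omega))$. Choose a net point $\omega'$ such that $L(\omega'-\omega)$ is within $1/4$ of the projection of $s$ on $H$. The map $\omega\mapsto\omega+f_\lambda(\omega)$ is monotone, so

$$\langle f_\lambda(\omega),\omega'-\omega\rangle\le\langle f_\lambda(\omega'),\omega'-\omega\rangle+\|\omega'-\omega\|^2.$$

Multiplying by $L$ gives

$$\big(1-\tfrac{\sqrt2}4\big)\nu(f_\lambda(\omega))\le\big(1+\tfrac{\sqrt2}4\big)\nu(f_\lambda(\omega'))+1.$$

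This proves (15).

**Step 5: the strong factor forces a large height.** Assume $\alpha\le2\sqrt L$, as in (14). If $\|\theta-b\|>L^{0.8}$, apply (11) to the positive multiple $\omega$ of $\theta-b$ with norm $L^{0.8}$. This gives $L^{0.8}\le\|\xi\|+\alpha+\|f_\lambda(\omega)\|$, contradicting (15).

So $\|\theta-b\|\le L^{0.8}$, and in particular $\|b\|\ge\alpha$. With $f=f_\lambda(\theta-b)$, the KKT condition reads

$$(1+\alpha/\|b\|)\,b=\theta+\xi+f.$$

By (15), at most $4L^{0.76}$ coordinates satisfy $|f_j|\ge1$.

The differences $\xi_{2i}-\xi_{2i+1}$ are independent $N(0,2)$ variables. Whp at least $L^{0.9}$ of them exceed $\frac12\sqrt{\log L}$. Hence, for every such $\lambda$, some true pair has

$$|b_{2i}-b_{2i+1}|\ge\tfrac12\big(\tfrac12\sqrt{\log L}-2\big)\ge\tfrac15\sqrt{\log L}.$$

With either linkage, a cluster of two levels has diameter at most $\tau$. So success requires $\tau\ge\frac15\sqrt{\log L}$. This contradicts (14) when $c_0$ is small. ∎

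## 4 Conclusion

On the random balanced designs (1), GLAMER requires a squared separation of order $L^2$ with the best diagonal weights. The order is $L^{2/3}(\log L)^{1/3}$ after standardization. For $n\ge L^{20}$, no nonrandom weights and penalty parameter bring it below $\sqrt L$. The optimal order $\log p$ therefore requires a change to the algorithm beyond its fixed weights, such as debiasing before merging.

The exponents 7 and 20 were not optimized. Propositions 2(b) and 3 treat only nonrandom $\lambda$, and Proposition 3 leaves a gap of $\sqrt{\log L}$. We do not know whether some weights that are not invariant under relabelling can improve the exponent $2/3$ with a common height. Weights estimated from the data, unbalanced designs and logistic models are not covered.
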